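# CHECKING A SHRINKAGE RULE: CONFIDENCE BOUNDS AND MINIMAX LIMITS FOR EMPIRICAL BAYES REGRET

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a rule for estimating $\theta$ from $z$, where $\theta$ has an unknown prior. We ask what $N$ observations reveal about the regret of this rule. We treat normal means under squared error, and chi-squared inverse scales under a scale-invariant weighted squared error, with tails and supports then measured on the log scale.

For rules that move the MLE by at most $(\log N)^2$ in standardized units, we construct confidence bounds on the regret that are valid for every prior. They give a test of "regret at most $\delta$" that is minimax up to logarithmic factors, in the worst case over such rules, for every class of priors defined by a tail bound and every $\delta\ge\exp\{-(\log N)^{3/2}\}$. With quadratic tails and $\delta=1/N$, the detectable regret is $N^{-3/4}$ up to logarithms. Checking a rule is then polynomially harder than checking a specified marginal density, and polynomially easier than learning the Bayes rule. For priors on $[-M,M]$, $M\to\infty$, we show that the Bayes risk has a uniformly consistent estimator if and only if $N\log M/M\to\infty$. Yet no method asymptotically improves on the worst-case regret of the MLE while $N=o(M)$.

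*Key words and phrases:* Bayes risk, chi-squared estimation, diagnostic, empirical Bayes, minimax testing, regret bound.

## 1. Introduction

Suppose $z_1,\ldots,z_N$ are independent draws from the model
$$\theta\sim G,\qquad z\mid\theta\sim f_\theta,$$
with $G$ unknown, and someone proposes estimating $\theta$ by $t(z)$. The proposal might be a thresholding rule, or an empirical Bayes (EB) rule fitted to other data. We would like to know its regret $\Delta(t,G)$, the amount by which its risk exceeds the Bayes risk. Unbiased risk estimates (Stein (1981)) compare one rule with another, but do not say how far either is from the best.

EB theory has mostly studied how to construct rules with small regret (Jiang and Zhang (2009); Polyanskiy and Wu (2021); Chen and Wu (2026)). Muralidharan (2012, Section 2.3) raised the question of checking a given rule. He inverted Robbins' formula to attach a marginal density $f_t$ to $t$, and bounded the discrepancy between $f_t$ and the true marginal in terms of the regret. He proposed rejecting $t$ when $f_t$ fits the data badly.

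The constant in his inequality depends on $G$, and this matters. For $z\sim\mathcal N(\theta,1)$, the rule $t(z)=6\tanh(6z)$ has for $f_t$ an equal mixture of normals at $\pm6$. If $G$ puts 90% of its mass at $6$ and the rest at $-6$, the misfit is obvious, but the regret is below $2\times10^{-7}$. The same effect is known in score matching (Wenliang and Kanagawa (2020); Koehler, Heckett, and Risteski (2023)).

In this paper, we give a diagnostic that is valid for every prior and show that, up to logarithms, its worst-case performance cannot be improved. We treat the normal and chi-squared problems, with the losses and the bound on shrinkage given in Section 2.1. The rule need not be smooth. Theorem 1 gives two-sided confidence bounds on the regret. Theorem 2 finds the smallest regret that can be distinguished from a tolerance $\delta$, for any tail bound on the prior. Theorem 3 finds the exact order of the sample size at which the Bayes risk becomes estimable over a wide bounded support. It is smaller than the sample size needed to attain that risk. To our knowledge, these are the first minimax results for checking an EB rule.

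Our methods owe much to work on discrete distributions. One lower bound adapts the masking construction for two-sample testing (Batu et al. (2013); Diakonikolas and Kane (2016)). Another uses Poisson moment matching (Valiant and Valiant (2011); Wu and Yang (2016)), which Canonne et al. (2022) applied to tolerant testing in total variation. Our statistic is related to kernel Stein statistics (Liu, Lee, and Jordan (2016)), whose null hypothesis is a single density. Chen and Wu (2026) used polynomial approximation to bound regret by Hellinger distance; we use it locally to make regret observable. Cao et al. (2021) give upper bounds for plug-in estimates of the normal Bayes risk, and Kong and Valiant (2018) showed that the best risk in linear prediction can be estimated before it can be attained.

## 2. Proposed Diagnostic and Regret Bounds

We first put the two problems in a common form and define the diagnostic. We then bound its performance from both sides.

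### 2.1. Setup, regret and the proposed diagnostic

We observe $N$ independent copies of
$$y=\mu+\xi,\qquad \mu\sim G,\quad \xi\sim g,$$
where $\mu$ and $\xi$ are independent and the density $g$ is known. A rule $s(y)$ estimates $\zeta=(g'/g)(\xi)$, with risk $R(s,G)=E(s(y)-\zeta)^2$. This covers both of our problems.

* **Normal means.** Take $y=z$, $\mu=\theta$ and $s=t(z)-z$. Then $\zeta=\theta-z$ and the loss is $(t-\theta)^2$.
* **Chi-squared.** For $z=\chi^2_k/\theta$, $k\ge1$, take $y=\log z$, $\mu=-\log\theta$ and $s=(k-zt(z))/2$. Then $g(x)\propto\exp(kx/2-e^x/2)$, $\zeta=(k-z\theta)/2$, and the loss is $z^2(t-\theta)^2/4$. The weight makes the loss scale invariant, and the Bayes rule is still $E(\theta\mid z)$.

In both cases $s=0$ is the MLE. Both satisfy the following condition, which we assume throughout.

**Condition 1.** The density $g$ is positive. For some $c,C>0$, it extends analytically to $|\operatorname{Im}w|<c$ with $|g(w)|\le Ce^{-c|\operatorname{Re}w|}$, and $g\exp(c|g'/g|)\le C$ on the real line.

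Let $f=f_G$ be the density of $y$, and $\mathcal I(f)=\int f'^2/f$. The Bayes rule is $s_G=E(\zeta\mid y)=f'/f$, the Bayes risk is $R(G)=\mathcal I(g)-\mathcal I(f)$, and the regret is
$$\Delta(s,G)=R(s,G)-R(G)=\int\frac{(sf-f')^2}{f}.$$
We write $\Delta_B$ for the part of this integral over a set $B$.

Put $\ell=\lceil(\log N)^2\rceil$, and call a measurable rule *bounded* if $|s|\le\ell$. Some such restriction is needed, since an unbounded rule can incur large regret where there are no data. The restriction is mild: clipping any rule at $\pm\ell$ raises its risk by at most $4E(\zeta^2;|\zeta|>\ell)$, which is below every power of $1/N$.

The residual $sf-f'$ vanishes on an interval exactly when $f$ is proportional there to the implied marginal $\exp\int s$. We therefore compare shapes within short intervals, and leave the masses of the intervals free.

Divide the line into *cells* $I=[j/\ell,(j+1)/\ell)$, and each cell into $4\ell^2$ equal *bins*. For a function $u$ on $I$, let $\Pi u$ be the polynomial of degree at most $\ell$ whose bin averages are closest to those of $u$ in least squares. For $y\in I$, let $P_y$ be $\Pi$ applied to the uniform density on the bin containing $y$. The *mark* of $y$ is
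$$Y(y)=\ell^{-13/2}\,(sP_y-P_y')\in L^2(I).$$
It depends only on the rule and the bin. Let $p_I=P(y\in I)$ and $v_I=\|E(Y\mid y\in I)\|^2$. In what follows, $N_0$ depends only on $g$, and $\kappa$ is an absolute constant.

**Lemma 1.** *For $N\ge N_0$, every bounded rule, every prior and every cell, $\|Y\|\le1$ and*
$$\Delta_I\le4\ell^{12}p_Iv_I+N^{-4},\qquad \ell^{12}p_Iv_I\le4\Delta_I+N^{-4}.$$

Two observations in a cell suffice to estimate $v_I$ without bias. Let $n_I$ be the number of observations in $I$, and $m_I=\lfloor n_I/2\rfloor$. Let $V_I$ be the inner product of the average mark of the first $m_I$ of them with the average mark of the next $m_I$. Set $V_I=0$ if $m_I=0$.

We pool the cells into *shells* $A_0=[-1,1)$ and $A_i=[-2^i,2^i)\setminus[-2^{i-1},2^{i-1})$, stopping at the first $i$ with $2^i\ge N^2$. Let $n_\infty$ count the observations outside all shells. Suppose shell $A$ has $n_A$ observations and $J_A$ cells, of which $Q_A$ contain at least two observations. Put
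$$T_A=\sum_{I\subset A}m_IV_I,\qquad \omega_A=\ell^4\big(1+\sqrt{Q_A}\big),\qquad S_A=(T_A)_++\omega_A .$$
Our diagnostic is the pair
$$\underline\Delta=\frac1N\sum_A(T_A-\omega_A)_+,$$
$$\overline\Delta=\frac{\ell^{13}}N\Big[n_\infty+1+\sum_A\min\big\{n_A+1,\;S_A+\sqrt{J_AS_A}\big\}\Big].$$

### 2.2. Bounding the regret from the data

For a nonincreasing function $\tau:[1,\infty)\to[0,1]$ and $\delta\ge0$, define
$$r_N(\tau,\delta)=\delta+\frac1N+\sup_{x\ge1}\min\left\{\tau(x),\ \sqrt{\frac{x\delta}N}+\frac{x^{1/2}\,(x\wedge N\tau(x))^{1/4}}N\right\}.\tag{2.1}$$
This is nondecreasing in $\tau$ and in $\delta$. Let $\tau_G(x)=G(|\mu|>x)$.

**Theorem 1.** *For $N\ge N_0$, every bounded rule $s$ and every prior $G$, with probability at least $1-(\log N)^{-2}$,*
$$\underline\Delta\ \le\ \Delta(s,G)\ \le\ \overline\Delta\ \le\ (\log N)^\kappa\,r_N(\tau_G,\underline\Delta).$$

The bounds use no knowledge of $\tau_G$, but their size adapts to it. A fitted rule can be checked by applying the theorem to held-out data. An upper bound on regret requires an upper bound on Fisher information, which is unavailable for general densities (Donoho (1988)). Here the mixture structure makes it possible.

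To read (2.1), suppose regret $\varepsilon$ is spread thinly over a region of length $x$. It produces about $N^2\varepsilon^2/x$ informative pairs of nearby observations. A more concentrated regret of size $\delta$ can produce $N\delta$ such pairs. In addition, up to $x\wedge N\tau(x)$ cells with no regret can contain pairs, and they add noise of the order of the square root of their number. Balancing the signal against these two quantities gives the two terms.

### 2.3. A matching lower bound

Let $\mathcal G_\tau=\{G:\tau_G\le\tau\text{ on }[1,\infty)\}$. Define $\varepsilon_N(\tau,\delta)$ as the infimum of the $\varepsilon>\delta$ for which every bounded rule $s$ admits a test of
$$\{G\in\mathcal G_\tau:\Delta(s,G)\le\delta\}\quad\text{against}\quad\{G\in\mathcal G_\tau:\Delta(s,G)\ge\varepsilon\}$$
with both error probabilities at most $1/4$. The test may depend on $s$, $\tau$, $\delta$ and $\varepsilon$.

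**Theorem 2.** *For $N\ge N_0$, every nonincreasing $\tau:[1,\infty)\to[0,1]$ and every $\delta\ge\exp\{-(\log N)^{3/2}\}$,*
$$(\log N)^{-\kappa}\,r_N(\tau,\delta)\ \le\ \varepsilon_N(\tau,\delta)\ \le\ (\log N)^{\kappa}\,r_N(\tau,\delta).$$
*The upper bound is attained by rejecting when $\underline\Delta>\delta$.*

Thus one test, which holds its level over all priors, does nearly as well as any test designed for a known tail class. The lower bound uses a single rule for each $N$. Some other rules may be easier to check.

### 2.4. Aside: Two benchmarks

We compare Theorem 2 with testing a specified marginal density, and with learning the Bayes rule.

**Proposition 1.** *Let $N\ge N_0$.*

*(a) Suppose $s$ is bounded and $\Delta(s,G_0)\le\delta$ for a known prior $G_0$. There is a test of $G=G_0$ against $\{G\in\mathcal G_\tau:\Delta(s,G)\ge\varepsilon\}$, with both errors at most $1/4$, whenever*
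$$\varepsilon\ge(\log N)^\kappa\Big[\delta+\inf_{x\ge1}\big\{\tau(x)+\sqrt x/N\big\}\Big].$$

*(b) For every rule $\hat s$ fitted to the $N$ observations and every $x\ge2\ell$,*
$$\sup_{G\in\mathcal G_\tau}E\,\Delta(\hat s,G)\ge(\log N)^{-\kappa}\min\{\tau(x),x/N\}-N^{-2}.$$

## 3. Application: Heavy Tails and Wide Supports

### 3.1. Specializing the testing bounds

**Corollary 1.** *Let $\exp\{-(\log N)^{3/2}\}\le\delta\le1$. The following hold up to powers of $\log N$.*

*(a) If $\tau(x)=x^{-\alpha}$, $\alpha>0$, then $\varepsilon_N$ has order*
$$\delta+\Big(\frac\delta N\Big)^{\alpha/(2\alpha+1)}+N^{-\beta(\alpha)},\qquad \beta(\alpha)=\begin{cases}3\alpha/(3\alpha+2),&\alpha\le2,\\ (4\alpha+1)/(4\alpha+4),&\alpha\ge2.\end{cases}$$

*(b) For priors on $[-M,M]$, $M\ge2$, $\varepsilon_N$ has order*
$$\delta+\min\Big\{1,\ \sqrt{M\delta/N}+M^{1/2}(M\wedge N)^{1/4}/N\Big\}.$$

The last term in (b) is the rate for two-sample testing in squared Hellinger distance on $M$ categories (Diakonikolas and Kane (2016)). It appears in our one-sample problem because a nearly Bayes rule need not determine the masses of separated clusters.

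Table 1 combines (a) with Proposition 1. For every $\alpha$, the three exponents are strictly ordered. So checking a rule cannot be reduced to checking a single density without losing validity.

Table 1. Regret levels for priors with $G(|\mu|>x)\le x^{-\alpha}$, up to logarithms.

| Task | General $\alpha$ | $\alpha=2$ |
|---|---|---|
| Test against a specified marginal, $\delta=1/N$ (upper bound) | $N^{-2\alpha/(2\alpha+1)}$ | $N^{-4/5}$ |
| Check a rule, $\delta=1/N$ (upper and lower bound) | $N^{-\beta(\alpha)}$ | $N^{-3/4}$ |
| Learn the Bayes rule (lower bound) | $N^{-\alpha/(\alpha+1)}$ | $N^{-2/3}$ |

### 3.2. Estimating the Bayes risk

We may want the value of the regret, and not only a test. The risk of a given bounded rule is easy to estimate, so the difficulty lies in the Bayes risk. Let
$$\mathcal E(N,M)=\inf_{\hat R}\ \sup_{G([-M,M])=1}E|\hat R-R(G)|.$$
The constant guess $\mathcal I(g)/2$ shows that $\mathcal E\le\mathcal I(g)/2$. In the normal case $\mathcal I(g)=1$. The next result has no logarithmic gap.

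**Theorem 3.** *Let $M\to\infty$ and $N=N(M)$, and consider priors on $[-M,M]$.*

*(a) $\mathcal E(N,M)\to0$ if and only if $N\log M/M\to\infty$. In that case $\Delta(s,G)$ can also be estimated consistently, uniformly over these priors and all bounded rules.*

*(b) If $N\log M/M\to0$, then $\mathcal E(N,M)\to\mathcal I(g)/2$.*

*(c) If $N/M\to0$, then $\inf_{\hat s}\sup_GE\,\Delta(\hat s,G)\to\mathcal I(g)$, a limit attained by the MLE.*

Part (c) is a version of the known failure of EB over unrestricted priors (see Polyanskiy and Wu (2021, Section 1.1)). With (a), it gives a range $M/\log M\ll N\ll M$ in which the data reveal how much the oracle gains, although in the worst case no method obtains any of that gain.

The estimator uses cells of small fixed length, and marks that record only which half of the cell an observation is in. It weights $V_I$ by $\phi(n_I)$, where
$$\phi(0)=0,\qquad \phi(n)=n+\frac{(-2)^n}{2d}\binom dn\ \ (n\ge1),\qquad d=\lfloor(\log N)/5\rfloor.\tag{3.1}$$
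These alternating weights extrapolate from cells with several observations to cells with one or none. They are modeled on estimators of the number of unseen species (Efron and Thisted (1976); Orlitsky, Suresh, and Wu (2016)).

## 4. Conclusion

The regret of a bounded rule can be bounded from the data with no assumption on the prior. The resulting test is minimax up to logarithms over every tail class, and the Bayes risk can become estimable before it becomes attainable.

Three questions are left open. First, our logarithmic factors are large, and the bounds would need tuning before practical use. Second, Theorem 2 concerns the hardest rule; a rate for each individual rule would be more informative. Third, we use location structure, so our results do not cover general exponential families or the chi-squared problem with unweighted loss.

## Appendix: Proofs

The constants $c,C>0$ depend only on $g$ and may change between lines. We take $N$ large. We write $a\lesssim b$ if $a\le(\log N)^{\kappa'}b$ for an absolute constant $\kappa'$. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $Ce^{-c\ell}$, uniformly in $G$ and $s$. Multiplication by a fixed power of $N$ preserves this property.

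Condition 1 gives
$$Ee^{c|\xi|}+Ee^{c|\zeta|}\le C,\qquad \|f^{(j)}\|_\infty\le C^{j+1}j!,\qquad |s_G|\le C\log(C/f).\tag{A.1}$$
For the moment of $\zeta$, use $ge^{c|g'/g|/2}\le C\sqrt g$. The second bound is Cauchy's estimate. The third follows from $e^{c|s_G(y)|}\le E(e^{c|\zeta|}\mid y)\le C/f(y)$. By Jensen's inequality, $s_G(y)$ inherits the moment bounds of $\zeta$. For a bounded rule and any set $B$,
$$\Delta_B\le2\ell^2P(y\in B)+2E(\zeta^2;y\in B)\le4\ell^2P(y\in B)+\mathrm{negl}.\tag{A.2}$$
We also use Markov's polynomial inequality: on an interval of length $h$, a polynomial of degree at most $d$ satisfies $\|P'\|_\infty\le(2d^2/h)\|P\|_\infty$.

### A.1. Proof of Lemma 1

A polynomial $P$ of degree at most $\ell$ on a cell has $\|P'\|_\infty\le2\ell^3\|P\|_\infty$. It therefore varies by at most $\|P\|_\infty/2$ on a bin, and $\|P\|_\infty$ is at most twice the Euclidean norm of its vector of bin averages. So $\Pi$ is well defined, is linear, and fixes such polynomials. Orthogonal projection does not increase Euclidean norms, whence
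$$\|\Pi u\|_\infty\le4\ell\|u\|_\infty,\qquad \|P_y\|_\infty\le8\ell^3.$$
This gives $\|Y\|\le\ell^{-7}(\ell+2\ell^3)\,8\ell^3\le1$.

Let $P^*$ be a Taylor polynomial of $f$ of degree $\ell$ on $I$. By (A.1), $f-P^*$ and its derivative are negligible on $I$. So are $\Pi f-P^*=\Pi(f-P^*)$ and its derivative. By linearity, $\int_IP_yf(y)\,dy=\Pi f$. Therefore
$$\ell^{12}p_Iv_I=\frac1{\ell p_I}\int_I(sf-f'+u)^2,\tag{A.3}$$
where $\|u\|_\infty$ is negligible.

If $\sup_If\le N^{-5}$, then $\ell^{12}p_Iv_I\le N^{-4}$, and $\Delta_I\le N^{-4}$ by (A.2). Otherwise, note that $|(\log f)'|\le C\log N$ wherever $f\ge N^{-6}$. The cell has length at most $(\log N)^{-2}$, so $f$ varies by a factor of at most 2 on it. In particular, $f$ is within a factor of 2 of its average $\ell p_I\ge N^{-5}/2$. Both inequalities now follow from (A.3) and $(a+b)^2\le2a^2+2b^2$. ∎

### A.2. Proof of Theorem 1

Condition on the cell of each observation. Marks are then independent, and identically distributed within a cell. If they have mean $b$ and covariance $\Sigma$ in cell $I$, and $m_I\ge1$, then $V_I$ has mean $v_I$ and variance
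$$\frac{\operatorname{tr}\Sigma^2}{m_I^2}+\frac{2\langle b,\Sigma b\rangle}{m_I}\le\frac1{m_I^2}+\frac{2v_I}{m_I}.\tag{A.4}$$
Fix a shell $A$, and let sums run over its cells. Put
$$W=\sum m_Iv_I,\qquad Z=\sum(n_I-1)_+v_I,\qquad w=EZ .$$
Then $Z/2\le W\le Z$. Conditionally, $T_A$ has mean $W$ and variance at most $Q_A+2W$.

Deleting an observation in cell $I$ lowers $Z$ by $v_I1\{n_I\ge2\}$. The squares of these decrements sum to at most $2Z$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2w$. Also $\operatorname{Var}n_A\le En_A$, and likewise for $n_\infty$.

If $EX\ge0$ and $\operatorname{Var}X\le a+2EX$, Chebyshev's inequality gives
$$|X-EX|\le\tfrac12EX+\ell^3+\ell^{3/2}\sqrt a$$
with probability at least $1-\ell^{-3}$. Apply this to $T_A$ (conditionally), $Z$ and $n_A$ in each of the $O(\log N)$ shells, and to $n_\infty$. With probability at least $1-(\log N)^{-2}$, all these bounds hold. We work on this event, where
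$$T_A\le3w+\omega_A-1,\qquad w\le8S_A,\qquad En_A\le2n_A+2\ell^3,\qquad n_A\le2En_A+\ell^3.\tag{A.5}$$
The last two bounds also hold for $n_\infty$.

*Lower confidence bound.* Since $w\le N\sum p_Iv_I$ and $J_A\le4\ell N^2$, Lemma 1 gives $3w\le N\Delta_A+1$. Thus $(T_A-\omega_A)_+\le N\Delta_A$. Summing gives $\underline\Delta\le\Delta$.

*Upper confidence bound.* We have
$$E(n_I-1)_+=\sum_{i=0}^{N-1}p_I\{1-(1-p_I)^i\}\ge c\min\{Np_I,(Np_I)^2\}.$$
Split the cells according to whether $Np_I\ge1$, and use Cauchy–Schwarz and $v_I\le1$ on the others. This gives
$$N\sum p_Iv_I\le C\big(w+\sqrt{J_Aw}\big).$$
By Lemma 1 and (A.5), $N\Delta_A\le\ell^{13}(S_A+\sqrt{J_AS_A})$. By (A.2) and (A.5), $N\Delta_A\le\ell^{13}(n_A+1)$, and similarly for the region outside the shells. Hence $\Delta\le\overline\Delta$.

*Size of the upper bound.* Write $\delta=\underline\Delta$ and $\tau=\tau_G$, so that $S_A\le N\delta+2\omega_A$. A shell with $2^i\le4\ell$ has $J_A\lesssim1$, and contributes $\lesssim\delta+1/N$ to $\overline\Delta$.

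For any other shell, put $x=2^{i-2}>\ell$. Then $J_A\lesssim x$ and $P(y\in A)\le\tau(x)+\mathrm{negl}$, so $n_A+1\lesssim N\tau(x)+1$. If $N\tau(x)\le1$, the shell contributes $\lesssim1/N$. Otherwise put $q=x\wedge N\tau(x)\ge1$. Since $Q_A\le J_A\wedge n_A\lesssim q$,
$$S_A+\sqrt{J_AS_A}\lesssim N\delta+\sqrt{xN\delta}+x^{1/2}q^{1/4}.$$
So the shell contributes $\lesssim r_N(\tau,\delta)$.

Finally, $n_\infty+1\lesssim N\tau(x)+1$ with $x=N^2/2$. If $N\tau(x)>1$, the minimum in (2.1) at this $x$ is at least $\tau(x)/\sqrt2$. This term therefore also contributes $\lesssim r_N(\tau,\delta)$. Adding the $O(\log N)$ contributions completes the proof. ∎

### A.3. Tools for the lower bounds

**Lemma 2.** *If $G=\sum_j\pi_jG_j$ is a finite mixture and the supports of the $G_j$ are at least $2D$ apart, then*
$$0\le R(G)-\sum_j\pi_jR(G_j)\le Ce^{-cD}.$$

*Proof.* The sum is the Bayes risk when $j$ is revealed, which gives the first inequality. For the second, choose the support nearest to $y$ and use its Bayes rule, clipped at $\pm D$. This agrees with the rule that knows $j$ unless $|\xi|\ge D$ or $|s_{G_j}(y)|>D$. That event has probability at most $Ce^{-cD}$, and the loss on it is at most $(D+|\zeta|)^2$. Apply Cauchy–Schwarz. ∎

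We build random priors from a distribution $H$ of bounded support. Take $K$ disjoint translates of its support, called *blocks*. A *mixed* block carries the translate of $H$. A *pure* block carries a point mass, at a point drawn from that translate. Each block independently receives a type and an intensity $\lambda$ from a law $\Lambda$.

Let $\Gamma$ be the sum of the block distributions weighted by their intensities, plus a fixed measure $\Gamma_0$. Put $G=\Gamma/\Gamma(\mathbb R)$. The points of a Poisson process with mean measure $\Gamma$, in random order, are independent draws from $G$. If $\Gamma(\mathbb R)\ge2N$ with probability $1-o(1)$, there are at least $N$ points with probability $1-o(1)$. Adding noise to the first $N$ of them produces our data.

Consequently, if this holds for two laws $\Lambda_0,\Lambda_1$, the total variation distance between the resulting laws of the data is at most
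$$\mathrm{TV}(P_0^K,P_1^K)+o(1),\tag{A.6}$$
where $P_i$ is the law of the process in one block. Given that a block has at most one point, its type does not affect the law of its points.

**Lemma 3.** *Let $d\ge1$ be an integer, $a>0$, and $\gamma=48da\le1$. There are laws $\Lambda_0,\Lambda_1$, each designating some blocks as regular, such that:*

1. *a block is regular with probability at least $1/2$, and regular blocks have intensity $a$;*
2. *regular blocks are mixed under $\Lambda_0$ and pure under $\Lambda_1$;*
3. *$E(\lambda;\text{ not regular})\le\gamma a$ under both laws, and $\mathrm{TV}(P_0,P_1)\le2^{-d}$.*

*Proof.* On $[0,d/12]$, a polynomial $P$ of degree at most $d$ has $\|P'\|_\infty\le24d\|P\|_\infty$. So its sup norm there is at most twice its sup norm on $B=[1/(48d),d/12]$, and
$$|P(a)-P(0)|\le\gamma\sup_B|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $B$ with $\|\nu\|\le\gamma$ and $\int P\,d\nu=P(a)-P(0)$ for all such $P$. Put $\rho(d\lambda)=a\,\nu(d\lambda)/\lambda$. Then
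$$\|\rho\|\le\gamma^2\le1,\qquad\int\lambda\,d|\rho|\le\gamma a,\qquad\int\lambda^j\,d\rho=a^j\quad(2\le j\le d+1).$$

Let $e_a$ be the unit mass at $a$. Draw the intensity from $(e_a+\rho_-+\rho_+)/(1+\|\rho\|)$, and call the block regular if it comes from the component $e_a$. Under $\Lambda_0$, blocks from $e_a$ and $\rho_-$ are mixed, and those from $\rho_+$ are pure. Under $\Lambda_1$, reverse the types.

Only the total variation bound remains. Put $\sigma=e_a-\rho$, whose moments of orders $2,\ldots,d+1$ vanish. Conditioning on the number of points and expanding $e^{-\lambda}$ gives
$$\mathrm{TV}(P_0,P_1)\le\frac1{1+\|\rho\|}\sum_{n\ge2}\frac1{n!}\Big|\int e^{-\lambda}\lambda^n\,d\sigma\Big|\le\sum_{j>d+1}\frac{(d/6)^j}{j!}\le2^{-d}.\qquad∎$$

### A.4. Proof of Theorem 2

On the event in Theorem 1, the test accepts if $\Delta\le\delta$. Whenever it accepts, $\Delta\le(\log N)^\kappa r_N(\tau,\delta)$. This proves the upper bound.

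*The hard rule.* Let $H_u$ put masses $(1\pm u)/2$ at $\pm1$, for $|u|\le1$, and let $H=H_0$. Then $f_{H_u}=(1+u\psi)f_H\le2f_H$, where
$$\psi(y)=\frac{g(y-1)-g(y+1)}{g(y-1)+g(y+1)}.$$
The function $\psi$ is not constant, since $g$ is not periodic. Hence
$$cu^2\le u^2\int\frac{\psi'^2f_H}{1+u\psi}=\Delta(s_H,H_u)\le2R(H)\le C.\tag{A.7}$$

Define $s^\circ(y)$ to be $s_H(y-j\ell)$ clipped at $\pm\ell$, where $j\ell$ is the multiple of $\ell$ nearest to $y$. Suppose $G$ gives weight $\pi_j$ to the translate of $H_{u_j}$ by $j\ell$. Outside an event of negligible probability, $s^\circ$ finds the correct $j$ and is not clipped. Cauchy–Schwarz gives $R(s^\circ,G)=\sum\pi_jR(s_H,H_{u_j})+\mathrm{negl}$. With Lemma 2,
$$\Delta(s^\circ,G)=\sum_j\pi_j\Delta(s_H,H_{u_j})+\mathrm{negl}.\tag{A.8}$$
Negligible quantities are $o(\delta)$, by the assumption on $\delta$.

*Reductions.* Both $H$ and $H_u$ lie in $\mathcal G_\tau$. For $u=1/(10\sqrt N)$ their chi-squared divergence is $1/(100N)$, so the laws of the data are within $0.1$ in total variation. Thus $\varepsilon_N\ge c/N$, and $\varepsilon_N\ge\delta$ by definition.

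For $x<\ell^2$, the minimum in (2.1) is $\lesssim\delta+1/N$. For $x>N^2$ it is at most $\tau(N^2)$, which is either at most $1/N$ or equal to the minimum at $x=N^2$. It therefore suffices to consider $\ell^2\le x\le N^2$ with $\tau(x)>0$.

Take $K=\lfloor x/(2\ell)\rfloor$ blocks centered at $\ell,2\ell,\ldots,K\ell$, and $\Gamma_0=2NH$. Let $c_0$ be a small constant. Suppose two laws satisfy the following for some $a>0$.

(i) Under both, the expected total block intensity is at most $2c_0N\tau(x)$.

(ii) Under $\Lambda_0$, the expected total intensity of pure blocks is at most $c_0N\delta$.

(iii) Under $\Lambda_1$, a block is pure with intensity $a$ with probability at least $1/2$.

(iv) $\mathrm{TV}(P_0^K,P_1^K)\le0.1$.

By (i), with probability at least $1-2c_0$ the total block intensity is at most $N\tau(x)$. Then $G\in\mathcal G_\tau$ and $2N\le\Gamma(\mathbb R)\le3N$. By (ii), (A.7) and (A.8), $G$ satisfies the null hypothesis with probability at least $0.95$ under $\Lambda_0$.

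Under $\Lambda_1$, at least $K/3$ blocks are pure with intensity $a$, with probability $1-o(1)$. So with probability at least $0.95$, $G\in\mathcal G_\tau$ and $\Delta(s^\circ,G)\ge cKa/N-\mathrm{negl}$. A valid test at this separation would reject with probability at most $0.3$ under $\Lambda_0$ and at least $0.7$ under $\Lambda_1$, contradicting (iv) and (A.6). Since $\varepsilon_N\ge c/N$ absorbs the negligible term,
$$\varepsilon_N\ge cKa/N.\tag{A.9}$$

*The masking term.* Put
$$q=c_0\min\{1,N\tau(x)/K\},\qquad a=c_0\min\{N\tau(x)/K,\,(q/K)^{1/4}\}.$$
Under both laws, a block is mixed with intensity 1 with probability $q$. Otherwise it has intensity $a$, and is mixed under $\Lambda_0$ and pure under $\Lambda_1$. Conditions (i)–(iii) hold.

Let $(i,j)$ be the counts at the two sites of a block, and $n=i+j$. Then $P_0(i,j)\ge qe^{-1}2^{-n}/(i!\,j!)$. The difference $|P_1-P_0|(i,j)$ vanishes for $n\le1$, and is at most $a^n/(i!\,j!)$ otherwise. Hence
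$$\chi^2(P_1\|P_0)\le\frac eq\sum_{n\ge2}\frac{(4a^2)^n}{n!}\le\frac{60a^4}q\le\frac{60c_0^4}K,$$
which gives (iv). By (A.9),
$$\min\big\{\tau(x),\ x^{1/2}(x\wedge N\tau(x))^{1/4}/N\big\}\lesssim\varepsilon_N.$$

*The tolerance term.* Use Lemma 3 with $d=\ell$ and
$$a=c_0\min\Big\{\frac{N\tau(x)}K,\ \sqrt{\frac{N\delta}{K\ell}},\ \frac1\ell\Big\}.$$
The expected total block intensity is at most $2Ka$. That of the irregular blocks is at most $48\ell Ka^2\le c_0N\delta$. Also $K2^{-\ell}$ is negligible. So (i)–(iv) hold, and
$$\min\big\{\tau(x),\sqrt{x\delta/N},\,x/N\big\}\lesssim\varepsilon_N.$$
The third entry can be dropped, because $x/N\le\sqrt{x\delta/N}$ implies $\sqrt{x\delta/N}\le\delta\le\varepsilon_N$. Combining the two terms gives $r_N\lesssim\varepsilon_N$. ∎

### A.5. Proof of Proposition 1

(a) Choose $x$ within a factor of 2 of attaining the infimum. We may assume $x\le N^2$, since otherwise $\varepsilon$ exceeds every possible regret. Form the histogram of the bins in $[-\lceil x\rceil-\ell,\lceil x\rceil+\ell)$, with one more category for the rest. It has $J\lesssim x$ categories, with probabilities $q_b$ under $G$ and $q_b^0$ under $G_0$.

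Daskalakis, Kamath, and Wright (2018) show that $O(\sqrt J/\eta)$ observations suffice to test a specified distribution on $J$ categories against all distributions at squared Hellinger distance at least $\eta$, with any fixed error probabilities. It therefore suffices to bound the regret when $\sum_b(\sqrt{q_b}-\sqrt{q_b^0})^2\le C\sqrt J/N$.

Within a cell, let $Y_b$ be the mark of bin $b$, and put $F(u)=|u|^{-1}\sum_bu_b^2Y_b$, with $F(0)=0$. Differentiation and $\|Y_b\|\le1$ show that $F$ is 3-Lipschitz. Also $\|F(\sqrt q)\|^2=p_Iv_I$. Summing over the cells of the histogram,
$$\sum p_Iv_I\le2\sum p_I^0v_I^0+18C\sqrt J/N .$$
Apply Lemma 1 to both priors, and (A.2) outside these cells. This gives $\Delta(s,G)\lesssim\delta+\sqrt x/N+\tau(x)$.

(b) Take the $K=\lfloor x/(2\ell)\rfloor$ blocks of Section A.4, all pure, each with prior mass $\pi=\min\{\tau(x)/K,1/(2N)\}$. Put the remaining mass at 1. The Bayes risk is negligible by Lemma 2. Each block is missed by the sample with probability at least $1/2$. Given that a new $\mu$ falls in a missed block, its position within the block has law $H$, independently of the sample. The average risk is therefore at least $R(H)K\pi/2$, and $R(H)>0$ by (A.7). ∎

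### A.6. Proof of Corollary 1

Up to a factor of 2, the two summands inside the minimum in (2.1) can be treated separately. For (a), the first gives $\sup_x\min\{x^{-\alpha},\sqrt{x\delta/N}\}=(\delta/N)^{\alpha/(2\alpha+1)}$.

The second summand equals $x^{3/4}/N$ up to $x_0=N^{1/(\alpha+1)}$, and $x^{1/2-\alpha/4}N^{-3/4}$ afterward. If $\alpha\ge2$, the supremum is attained at $x_0$. If $\alpha<2$, it is attained where the summand crosses $x^{-\alpha}$, at $x=N^{3/(3\alpha+2)}$. In both cases its value is $N^{-\beta(\alpha)}$.

For (b), take $\tau(x)=1\{x<M\}$ and let $x\uparrow M$. ∎

### A.7. Proof of Theorem 3

*A uniform approximation.* Use cells $I$ of length $2h\le1$, and let $Y(y)$ be the sign of $y$ minus the midpoint $c_I$ of its cell. Define $p_I$, $v_I$ and $V_I$ from these marks. Put $s_h(y)=2E(Y\mid I)/h$ for $y\in I$, so that $Es_h^2=4h^{-2}\sum p_Iv_I$. We claim that
$$\sup_G|Es_h^2-\mathcal I(f_G)|\to0\quad\text{as }h\to0.\tag{A.10}$$

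Integration by parts gives $\int_IYf=\int_I(h-|y-c_I|)f'(y)\,dy$. Thus $|s_h|\le2E(|s_G|\mid I)$, and $s_h$ and $s_G$ have uniformly bounded fourth moments.

Next, let $\tilde g(x)=\sup_{|u|\le1}(|g'(x+u)|+|g''(x+u)|)$, which is integrable by Condition 1. The function $(\tilde g*G)/f$ has mean $\int\tilde g$ under $f$. So for $b\ge1$, it is at most $b$ at $y$ with probability at least $1-C/b$. At such a point, $|s_G(y)|\le b$ and
$$f(y+u)=f(y)\{1+us_G(y)+O(bu^2)\},\qquad|u|\le1 .$$
Integrating over the cell gives $s_h(y)=s_G(y)+O(b^2h)$ once $bh$ is small. Hence $s_h-s_G\to0$ in probability, uniformly in $G$. The fourth moment bounds give (A.10).

*Sufficiency in (a).* Fix $h$. Use a Poisson number of observations with mean $N/2$. This exceeds $N$ with probability $o(1)$, which is harmless because we truncate the final estimate to $[0,\mathcal I(g)]$. The $n_I$ are now independent Poisson variables with means $\lambda_I=Np_I/2$.

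The weights (3.1) satisfy $\phi(0)=\phi(1)=0$ and $|\phi(n)-n|\le3^d$. The Laguerre polynomial $L_d(x)=\sum_n\binom dn(-x)^n/n!$ satisfies $|L_d(x)|\le e^{x/2}$ for $x\ge0$ (Szegő (1975), (7.21.3)). Therefore
$$|E\phi(n_I)-\lambda_I|=\frac{e^{-\lambda_I}\,|L_d(2\lambda_I)-1|}{2d}\le\frac1d .$$

Let $\hat D=(2/N)\sum\phi(n_I)V_I$, summed over the cells meeting $[-2M,2M]$. Since $E(V_I\mid n_I)=v_I$ for $n_I\ge2$,
$$\Big|E\hat D-\sum_{\text{all }I}p_Iv_I\Big|\le\frac{CM}{hNd}+P(|\xi|>M).$$
This tends to zero when $N\log M/M\to\infty$.

By (A.4), $\operatorname{Var}(V_I\mid n_I)\le9/n_I$ for $n_I\ge2$. Also $\operatorname{Var}\phi(n_I)\le2\lambda_I+2\cdot9^dP(n_I\ge1)$. Together these give $\operatorname{Var}(\phi(n_I)V_I)\le C9^d\lambda_I$, and so
$$\operatorname{Var}\hat D\le C9^d/N\le CN^{-1/2}.$$
Estimate $R(G)$ by $\mathcal I(g)-4\hat D/h^2$, truncated. By (A.10), its limiting worst-case error tends to zero with $h$. Hence $\mathcal E(N,M)\to0$.

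For a bounded rule, $R(s,G)=\mathcal I(g)+Es^2-2\int sf'$. Return to the cells of Section 2.1. By Section A.1, the variable
$$1\{-N^2\le y<N^2\}\int_{I(y)}sP_y',$$
where $I(y)$ is the cell containing $y$, has absolute value $\lesssim1$ and mean $\int sf'+\mathrm{negl}$. Here we use $M\le N^2/2$, which eventually holds. Sample averages thus estimate $R(s,G)$ with expected error $\lesssim N^{-1/2}$. Subtracting the estimate of $R(G)$ proves the claim about regret.

*Part (b).* Let $H$ be uniform on $[-D,D]$. Then $\int|f_H'|\le1/D$ and $Es_H^4\le C$. So $\mathcal I(f_H)\to0$ and $R(H)\to\mathcal I(g)$ as $D\to\infty$.

Fix a large $D$ and a small $\gamma$. Take $K=\lfloor M/(5D)\rfloor$ blocks centered at $4D,8D,\ldots,4KD$; they lie in $[0,M]$. Take $\Gamma_0=0$, and apply Lemma 3 with $d=\lceil2\log M\rceil$ and $a=\gamma/(48d)$.

With probability $1-o(1)$ there are at least $K/3$ regular blocks. With probability at least $1-\sqrt\gamma$, the irregular blocks have total intensity at most $Ka\sqrt\gamma$. When both events occur, Lemma 2 gives
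$$R(G)\ge(1-3\sqrt\gamma)R(H)\ \text{ under }\Lambda_0,\qquad R(G)\le3\sqrt\gamma\,\mathcal I(g)+Ce^{-cD}\ \text{ under }\Lambda_1 .$$

Put $N'=\lfloor Ka/6\rfloor$, which has order $M/\log M$. Since $K2^{-d}\to0$, (A.6) shows that samples of size $N'$ under the two laws can be coupled to agree with probability $1-o(1)$. When they agree and both displayed bounds hold, the two errors of any estimator add up to at least the gap between those bounds. The minimax error with $N'$ or fewer observations is thus at least $(1-2\sqrt\gamma-o(1))/2$ times this gap. Letting $\gamma\to0$ and $D\to\infty$ proves (b).

*Necessity in (a).* Fix $\gamma$ and $D$ so that the preceding lower bound, which uses priors on $[0,M]$, is eventually at least $\mathcal I(g)/4$. Suppose $N\log M/M$ is bounded along a subsequence. Choose a constant $\eta\in(0,1)$ with $\eta N\le N'/2$ along it.

For $G$ on $[0,M]$, let $G_\eta=\eta G+(1-\eta)e_{-M}$. By Lemma 2, $R(G_\eta)=\eta R(G)+o(1)$ uniformly in $G$. A sample of size $N$ under $G_\eta$ can be simulated from a sample of size $N'$ under $G$, except with probability $o(1)$. Hence $\mathcal E(N,M)\ge\eta\,\mathcal I(g)/4-o(1)$ along the subsequence.

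*Part (c).* Make all $K$ blocks from (b) pure, with equal masses. The Bayes risk is at most $Ce^{-cD}$. A new $\mu$ falls in a block missed by the sample with probability at least $1-N/K$, so every procedure has average risk at least $(1-N/K)R(H)$. Let $M\to\infty$ and then $D\to\infty$. The MLE has risk $\mathcal I(g)$ under every prior, which gives the matching upper bound. ∎
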